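# On the Particle Complexity of Min-Max Langevin Dynamics and Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many particles the min-max Langevin dynamics needs to approximate the equilibrium of an entropy-regularized convex-concave game on $\mathbb R^d\times\mathbb R^d$. For a strongly convex-strongly concave payoff with condition number $\kappa$, the known guarantee for error $\varepsilon$ in KL divergence takes $O(\kappa^4d/\varepsilon)$ particles. We prove that $O(d(d+\log\kappa)/\varepsilon)$ particles suffice, however strong or nonlinear the interaction is. The underlying bound on the bias of the particle system has the optimal dependence on $\kappa$, and its analogue for cooperative games is false. With the same number of particles, an extragradient discretization converges in $\tilde O(\kappa d/\varepsilon)$ iterations, compared with the known $\tilde O(\kappa^4d/\varepsilon)$. As a consequence, $\tilde O(d^2/\varepsilon^2)$ particles give total variation error $\varepsilon$ for every Lipschitz convex-concave game on convex bodies, without smoothness or strong convexity. The temperature and the Lipschitz constant enter this count only logarithmically.

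## 1. Introduction

Given a payoff $V\colon\mathbb R^d\times\mathbb R^d\to\mathbb R$ and a temperature $\tau>0$, consider the game
$$\min_{\rho^X}\max_{\rho^Y}\ \mathbb E_{\rho^X\otimes\rho^Y}[V]-\tau H(\rho^X)+\tau H(\rho^Y),\tag{1}$$
where $H$ is the entropy. Its solution $\nu=\nu^X\otimes\nu^Y$ is the *quantal response equilibrium* (McKelvey and Palfrey, 1995). It is an infinite-dimensional object, and the standard way to compute it is to represent each strategy by $N$ particles that follow noisy gradient descent-ascent.

Cai, Mitra, Wang, and Wibisono (2025) analyzed this method when $V$ is $L$-smooth and $\alpha$-strongly convex-strongly concave. With $\kappa=L/\alpha$, they showed that the stationary law of the particles is within $O(\kappa^2d\tau/\alpha)$ of $\nu^{\otimes N}$ in squared Wasserstein distance, and within $O(\kappa^4d)$ in KL divergence. They asked how to treat payoffs that are only weakly convex, and how to treat constraints.

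Both questions run into the dependence on $\kappa$. Smoothing a payoff, penalizing a constraint, or adding a little strong convexity all produce a large condition number. One expects to pay for this in the step size. It is less clear that one should pay for it in the number of particles. The force on a particle has a sampling error proportional to $L/\sqrt N$, so any analysis that treats this error as a generic perturbation needs $N$ polynomial in $\kappa$. We are led to ask:

> *Does the number of particles have to grow polynomially with the condition number, or is it essentially determined by the dimension?*

We show that it is determined by the dimension, up to a logarithm of $\kappa$.

**Related work.** Domingo-Enrich et al. (2020) studied mean-field Langevin dynamics for games, and Wang and Chizat (2024) posed its convergence as an open problem. It converges under strong convexity-concavity (Conger et al., 2024; Cai et al., 2025). Without convexity it is locally stable (Seo et al., 2026; Wang and Chizat, 2026), but it can oscillate (Mourrat and Pillaud-Vivien, 2026). Kim et al. (2024) and Ding et al. (2024) give particle guarantees for modified algorithms, with at least polynomial dependence on the ratio of payoff to temperature.

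For mean-field minimization, Kook et al. (2024) bound the KL bias by $O(\kappa^4d)$ under displacement convexity and by $O(\kappa d)$ under linear convexity. Nitanda (2024) removes the log-Sobolev constant from the particle error for mean-field neural networks. These arguments use the Gibbs form of the stationary law, which the min-max system lacks. Lacker and Le Flem (2023) and Arnese and Lacker (2026) obtain the sharp dependence on $N$ for marginals, uniformly in time, when the interaction is weak. We are concerned with strong interaction.

Our proofs borrow several ideas. Tracking the Wasserstein distance to a reference law along a Langevin algorithm follows Durmus, Majewski, and Miasojedow (2019). Conditioning on a noisy low-dimensional observation is familiar from mean-field approximation and stochastic localization (Eldan, 2018; El Alaoui and Montanari, 2022). Turning a determinant inequality into an integral inequality by optimal transport is the method of McCann (1997) and Barthe (1998). Lemma 9 is a variant of the lemma of Borell (1974), and the extragradient step is due to Korpelevich (1976).

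### 1.1 Problem Setting

Write $z=(x,y)$ and $w=(x',y')$, and define the antisymmetric kernel
$$K(z,w)=V(x,y')-V(x',y).$$
It is convex in $z$ and concave in $w$. We write $K(z,\mu)=\int K(z,w)\,\mu(dw)$. The equilibrium is characterized by $\nu\propto\exp(-K(\cdot,\nu)/\tau)$. For a configuration $\mathbf z=(z^1,\dots,z^N)$, define the drift $b$ by
$$b^i(\mathbf z)=-\frac1N\sum_{j=1}^N\nabla_zK(z^i,z^j).$$

**(1) The particle dynamics.** The finite-particle min-max Langevin dynamics is
$$d\mathbf Z_t=b(\mathbf Z_t)\,dt+\sqrt{2\tau}\,d\mathbf W_t,\tag{2}$$
where $\mathbf W_t$ is a standard Brownian motion in $\mathbb R^{2dN}$.

> **Main Result 1.** Once $N\gtrsim d\log(2\kappa d)$, the stationary law of (2) is within $O(d^2+d\log\kappa)$ of $\nu^{\otimes N}$ in KL divergence (Theorem 3). The term $d\log\kappa$ is necessary, and no such bound holds for cooperative games (Propositions 4 and 5).

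**(2) The particle algorithm.** We discretize (2) with one extragradient step of size $\eta$:
$$\mathbf z_k'=\mathbf z_k+\eta\, b(\mathbf z_k),\qquad \mathbf z_{k+1}=\mathbf z_k+\eta\, b(\mathbf z_k')+\sqrt{2\tau\eta}\,\boldsymbol\zeta_k.\tag{3}$$
The $\boldsymbol\zeta_k$ are independent standard Gaussian vectors.

> **Main Result 2.** With $O(d(d+\log\kappa)/\varepsilon)$ particles and $\tilde O(\kappa d/\varepsilon)$ iterations, algorithm (3) produces a sample within $\varepsilon$ of $\nu$ in KL divergence (Theorem 6 and Corollary 7).

**(3) General convex-concave games.** For a nonsmooth payoff on convex bodies, we run (3) on its Moreau–Yosida regularization.

> **Main Result 3.** For every Lipschitz convex-concave game on convex bodies, $\tilde O(d^2/\varepsilon^2)$ particles give total variation error $\varepsilon$. All other parameters enter this count logarithmically (Corollary 8).

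**Organization.** Section 2 fixes notation and assumptions, and Section 3 describes the interaction at equilibrium. Sections 4 and 5 treat the dynamics and the algorithm. Section 6 lists open questions. All proofs are in the appendix.

## 2. Preliminaries

### 2.1 Notation and Definitions

We set $n=2d$. The letters $C$ and $c_0$ denote positive universal constants that may change from line to line. We write $H(\rho)=-\int\rho\log\rho$ for entropy, $\mathsf{KL}$ for relative entropy, $\mathsf{TV}$ for total variation distance, and $W_2$ for the quadratic Wasserstein distance. Applied to a random variable, these refer to its law. The empirical measure of $\mathbf z$ is $\mu_{\mathbf z}$.

We use three standard inequalities.

- **Donsker–Varadhan.** For any function $t$, $\mathbb E_\rho[t]\le\mathsf{KL}(\rho\,\|\,\pi)+\log\mathbb E_\pi[e^t]$.
- **Log-Sobolev.** If $\pi$ is $a$-strongly log-concave, then $\mathsf{KL}(\rho\,\|\,\pi)\le\frac1{2a}\mathbb E_\rho\|\nabla\log(\rho/\pi)\|^2$.
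- **Heat step** (Durmus et al., 2019, Lemma 5). If $\rho,\pi$ have finite second moments and $\tilde\rho=\rho*\mathcal N(0,2\eta I)$, then
$$W_2(\tilde\rho,\pi)^2\le W_2(\rho,\pi)^2+2\eta\big(H(\tilde\rho)-H(\pi)\big).\tag{4}$$

### 2.2 Assumptions

**Assumption 1.** The payoff $V$ is $\alpha$-strongly convex in $x$ and $\alpha$-strongly concave in $y$, and $\nabla V$ is $L$-Lipschitz. The maps $x\mapsto\nabla_xV(x,y)$ and $y\mapsto\nabla_yV(x,y)$ are $L_0$-Lipschitz, where $\alpha\le L_0\le L$.

One may always take $L_0=L$. We write $\kappa=L/\alpha$ and $\kappa_0=L_0/\alpha$. Unlike $\kappa$, the number $\kappa_0$ does not involve the mixed derivative of $V$.

Under Assumption 1, $V$ has a unique saddle point $z^*$, and $b$ is $2L$-Lipschitz. Synchronous coupling shows that both (2) and its mean-field limit contract $W_2$ at rate $\alpha$ (Conger et al., 2024; Cai et al., 2025). That argument uses only Lipschitz gradients. Hence $\nu$ exists and is unique, and (2) has a unique stationary law $\rho_\infty$.

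Replacing $V$ by $V/\tau$ and rescaling time leaves $\kappa$, $\kappa_0$, and $\eta L$ unchanged. **We therefore take $\tau=1$ in Section 3 and in all proofs.**

## 3. Properties of the Interaction at Equilibrium

Let $\bar Z\sim\nu$, $m=\mathbb E\bar Z$, and $f=K(\cdot,\nu)$, so that $\nu\propto e^{-f}$. We subtract from $K(\cdot,w)$ its average tangent plane:
$$K(z,w)=c(w)+\langle F(w),z-m\rangle+U(z,w),\tag{5}$$
where
$$F(w)=\mathbb E\,\nabla_zK(\bar Z,w),\qquad c(w)=\mathbb E\big[K(\bar Z,w)+\langle\nabla_zK(\bar Z,w),m-\bar Z\rangle\big].$$
The force $F(w)$ may be very large, but it acts equally on all particles. The remainder $U$ is an averaged Bregman divergence.

**Lemma 1.** *Under Assumption 1, let $\omega(z)=U(z,\nu)$.*

1. *Each $U(\cdot,w)$ is nonnegative, $\alpha$-strongly convex, and $L_0$-smooth. In particular, $\|\nabla_zU\|^2\le2L_0U$.*
2. *We have $\omega=f+n$, $\ \mathbb E_\nu[\omega]=n$, $\ \mathbb E_\nu[F]=0$, and $\mathbb E_\nu[c]=-n$.*
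3. *We have $\mathbb E\|\bar Z-z^*\|^2\le n/\alpha$ and $\mathbb E_\nu\|F\|^2\le L^2n/\alpha$.*
4. *For $0<s<1$, $\ \log\mathbb E_\nu[e^{s\omega}]\le sn+n\log\frac1{1-s}$.*

The next statement is where the zero-sum structure matters most. Concavity in the opponent's action prevents the remainder from being carried by rare actions of the opponent.

**Proposition 2.** *Under Assumption 1, for every $z\in\mathbb R^n$,*
$$\mathbb E\big[U(z,\bar Z)^2\big]\le72\,(n+\omega(z))^2.$$

The constant depends on neither $\alpha$ nor $L$. Both results are proved in Appendix A.

## 4. Analysis of the Finite-Particle Min-Max Langevin Dynamics

### 4.1 Bias of the Stationary Distribution

**Theorem 3.** *Under Assumption 1, if $N\ge Cd\log(2\kappa d)$, then*
$$\mathsf{KL}(\rho_\infty\,\|\,\nu^{\otimes N})\le Cd\,(d+\log\kappa).\tag{6}$$
*Moreover, for every $N\ge2$,*
$$\frac\alpha\tau W_2(\rho_\infty,\nu^{\otimes N})^2\le Cd\,(\kappa_0+\log\kappa),\qquad\mathsf{KL}(\rho_\infty\,\|\,\nu^{\otimes N})\le C\kappa_0d\,(\kappa_0+\log\kappa).\tag{7}$$

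For a single particle, each bound is divided by $N$. Since $W_2(\rho_t,\rho_\infty)\le e^{-\alpha t}W_2(\rho_0,\rho_\infty)$, Wasserstein bounds at finite times follow as well. The estimates (7) improve the powers $\kappa^2$ and $\kappa^4$ of Cai et al. (2025) in every dimension, including when $d$ is much larger than $\kappa$.

The proof, in Appendix D.1, compares the particles with independent samples from $\nu$. It has three steps.

1. We condition the samples on a noisy observation of their total force $\sum_jF(\bar Z^j)$, and only then couple them optimally to the particles. The large force then averages out, at an entropy cost of $n\log(2\kappa)$.
2. We show that exchanging half of the coordinates in an optimal coupling cannot decrease the total entropy. This limits how strongly half of the particles can depend on the other half of the samples.
3. We bound the remaining fluctuation, that of $U$, using Proposition 2.

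### 4.2 Lower Bounds

**Proposition 4.** *Let $\beta\ge12$ and $V(x,y)=\frac12\|x\|^2+\beta\langle x,y\rangle-\frac\beta2\|y\|^2$, which satisfies Assumption 1 with $\alpha=1$ and $L=2\beta$. For every $N$,*
$$\mathsf{KL}(\rho_\infty\,\|\,\nu^{\otimes N})\ge\tfrac d2(\log\beta-3),\qquad W_2(\rho_\infty,\nu^{\otimes N})^2\ge\tfrac{\tau d}4.$$

So the dependence on $\kappa$ in (6) is optimal, and (6) is sharp up to a constant factor when $\log\kappa\gtrsim d$.

The analysis of Cai et al. (2025) rests on the strong monotonicity and Lipschitz continuity of the drift. These properties also hold in a *cooperative* game, where both players descend a jointly strongly convex $V$. They do not imply (6).

**Proposition 5.** *For all large $d$ there is a $1$-strongly convex, $(1+e^{11d})$-smooth $V$ on $\mathbb R^{2d}$ with the following property. In the cooperative game with $\tau=1$, for every $N\le e^{d/20}$, the stationary law of $(X^1,Y^1)$ is at total variation distance at least $1/20$ from the mean-field equilibrium.*

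A zero-sum game with the same parameters needs only $O(d^2)$ particles. The two propositions are proved in Appendices D.2 and D.3.

## 5. Analysis of the Discrete-Time Finite-Particle Algorithm

### 5.1 Biased Convergence and Iteration Complexity

We initialize the particles independently from $\mathcal N(z_0,\frac\tau LI)$, where $\|z_0-z^*\|^2\le2d\tau/\alpha$. As in Cai et al. (2025), $z_0$ comes from a preliminary deterministic computation of the saddle point. Let $\rho_k$ be the law of $\mathbf z_k$.

**Theorem 6.** *Under Assumption 1, let $0<\eta\le1/(16L)$ and $T\ge1/(\alpha\eta)$.*

1. *If $N\ge Cd\log(2\kappa d)$, then*
$$\frac1T\sum_{k=T}^{2T-1}\mathsf{KL}(\rho_k\,\|\,\nu^{\otimes N})\le Cd\,\big(Ne^{-\alpha\eta T/4}+\eta L_0N+d+\log\kappa\big).$$
2. *For any $N\ge2$, set $\mathcal E_k=Cd\,\big(Ne^{-\alpha\eta k/4}+\eta L_0N\log(2\kappa_0)+\kappa_0+\log\kappa\big)$. Then*
$$\frac\alpha\tau W_2(\rho_k,\nu^{\otimes N})^2\le\mathcal E_k\ \text{ for all }k\ge0,\qquad\frac1T\sum_{k=T}^{2T-1}\mathsf{KL}(\rho_k\,\|\,\nu^{\otimes N})\le\kappa_0\,\mathcal E_T.$$

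**Corollary 7.** *Under Assumption 1, let $0<\varepsilon\le1$ and choose*
$$N\ge\frac{Cd\,(d+\log\kappa)}\varepsilon,\qquad\eta=\min\Big\{\frac1{16L},\frac{c_0\varepsilon}{dL_0}\Big\},\qquad T=\Big\lceil C\Big(\kappa+\frac{\kappa_0d}\varepsilon\Big)\log\frac{2d}\varepsilon\Big\rceil.$$
*If $k$ is uniform on $\{T,\dots,2T-1\}$, then $\mathsf{KL}(z_k^1\,\|\,\nu)\le\varepsilon$.*

The iteration count is the sum of the usual count $\kappa$ for extragradient and the usual count $\kappa_0d/\varepsilon$ for Langevin Monte Carlo.

Part 2 of Theorem 6 also gives a dimension-free guarantee. To reach $\frac\alpha\tau W_2(z_k^1,\nu)^2\le\varepsilon d$, it suffices to use $O((\kappa_0+\log\kappa)/\varepsilon)$ particles and $\tilde O(\kappa+\kappa_0/\varepsilon)$ iterations. For bounded $\kappa_0$ and fixed $\varepsilon$, this is $\tilde O(\kappa)$ gradient evaluations in total, the cost of finding the saddle point by extragradient.

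### 5.2 Games Without Smoothness or Strong Convexity

Let $\mathcal X,\mathcal Y\subset\mathbb R^d$ be convex bodies that contain the centered ball of radius $r$ and lie in the centered ball of radius $R$. Let $V$ be convex-concave on $\mathcal X\times\mathcal Y$ and $G$-Lipschitz in each variable. Let $\nu$ be the equilibrium of (1) over strategies supported on $\mathcal X$ and $\mathcal Y$. For $s,a>0$, define
$$V_{s,a}(x,y)=\min_{x'\in\mathcal X}\max_{y'\in\mathcal Y}\Big\{V(x',y')+\frac{\|x-x'\|^2-\|y-y'\|^2}{2s}\Big\}+\frac a2\big(\|x\|^2-\|y\|^2\big).$$
One gradient of $V_{s,a}$ costs one proximal step for the $2d$-dimensional game.

**Corollary 8.** *Let $0<\varepsilon\le1$. For suitable $s$ and $a$, the algorithm of Corollary 7 applied to $V_{s,a}$ outputs a sample within $\varepsilon$ of $\nu$ in total variation, using*
$$N=O\Big(\frac d{\varepsilon^2}\Big(d+\log\frac{R\,(1+GR/\tau)}{r\,\varepsilon}\Big)\Big)$$
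*particles. The number of iterations is polynomial in $d$, $R/r$, $GR/\tau$, and $1/\varepsilon$.*

The results of this section are proved in Appendix C.

## 6. Discussion

In a convex-concave game, poor conditioning forces small steps, but it has almost no effect on the number of particles. Propositions 4 and 5 show that the remaining logarithm in the joint bias is real, and that the conclusion depends on the game being zero-sum.

We have not determined the optimal dependence on the dimension. The worst-case bias lies between $d\log\kappa$ and $d^2+d\log\kappa$. Closing this gap would require understanding the fluctuations of $U(z,\bar Z)$ more finely than Proposition 2 does. Our KL guarantee for the algorithm is for a random iterate, and a last-iterate version would be of interest. Finally, our bounds give the rate $1/N$ for a single particle, and we do not know whether the rate $1/N^2$ holds with a constant logarithmic in $\kappa$.

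## Appendix A. Proofs for the Properties of the Interaction

All functions integrated by parts below have polynomial growth, and $\nu$ has Gaussian tails. So there are no boundary terms.

### A.1 Proof of Lemma 1

**(1)** By definition,
$$U(z,w)=\mathbb E\big[K(z,w)-K(\bar Z,w)-\langle\nabla_zK(\bar Z,w),z-\bar Z\rangle\big],\tag{8}$$
which is nonnegative by convexity. It differs from $K(\cdot,w)$ by an affine function. Any nonnegative $L_0$-smooth function $u$ satisfies $\|\nabla u\|^2\le2L_0u$.

**(2)** Antisymmetry gives $\mathbb E_\nu[f]=0$. Integration by parts gives $\mathbb E\,\nabla f(\bar Z)=0$ and $\mathbb E\langle\nabla f(\bar Z),\bar Z\rangle=n$. Now integrate the definitions of $F$ and $c$, and identity (5), against $\nu(dw)$.

**(3)** The function $K(\cdot,z^*)$ and its gradient vanish at $z^*$, so
$$K(z,z^*)\ge\tfrac\alpha2\|z-z^*\|^2.\tag{9}$$
Let $\bar Z'$ be an independent copy of $\bar Z$. Strong convexity, antisymmetry, and (9) give
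$$n=\mathbb E\langle\nabla_zK(\bar Z,\bar Z'),\bar Z-z^*\rangle\ge\mathbb E[K(\bar Z,\bar Z')-K(z^*,\bar Z')]+\tfrac\alpha2\mathbb E\|\bar Z-z^*\|^2\ge\alpha\,\mathbb E\|\bar Z-z^*\|^2.$$
The map $F$ is centered and $L$-Lipschitz, so $\mathbb E_\nu\|F\|^2\le L^2\,\mathbb E\|\bar Z-m\|^2\le L^2n/\alpha$.

**(4)** Jensen's inequality gives $\omega(m)\le n$, and hence $\omega((1-s)z+sm)\le(1-s)\omega(z)+sn$. Therefore
$$\int e^{-(1-s)\omega}\le e^{sn}(1-s)^{-n}\int e^{-\omega}.$$
Since $\nu\propto e^{-\omega}$, this is the claim. ∎

From (8) and part 3 we also obtain
$$\omega(z)\le\tfrac{L_0}2\big(\|z-m\|^2+\tfrac n\alpha\big),\qquad\|\nabla_zU(z,w)\|\le L_0\big(\|z-m\|+\sqrt{n/\alpha}\big).\tag{10}$$

### A.2 Proof of Proposition 2

**Lemma 9.** *Let $\nu\propto e^{-f}$ with $f$ convex. Let $u\ge0$ be such that $f-u$ is convex and $\mathbb E_\nu[u]\le1$. Then $\nu(u\ge t)\le e^{-t/4}$ for $t>4$, and $\mathbb E_\nu[u^2]\le32$.*

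*Proof.* Let $\lambda=4/t$. Take $p$ with $u(p)\ge t$, take any $q$, and set $v=\lambda p+(1-\lambda)q$. Let
$$\Delta=\lambda f(p)+(1-\lambda)f(q)-f(v)\ge0.$$
Convexity of $f-u$ gives $\Delta+u(v)\ge\lambda u(p)+(1-\lambda)u(q)\ge4$. Since $\Delta\ge0$, we also have $\Delta+\min\{u(v),4\}\ge4$. In terms of densities,
$$e^{\min\{u(v),4\}-4}\,\nu(v)\ge\nu(p)^\lambda\,\nu(q)^{1-\lambda}.$$
The Prékopa–Leindler inequality, followed by convexity of the exponential, gives
$$\nu(u\ge t)^\lambda\le\mathbb E_\nu\big[e^{\min\{u,4\}-4}\big]\le e^{-4}+\tfrac14\mathbb E_\nu[u]\le e^{-1}.$$
This is the tail bound. Using Markov's inequality for $t\le4$, we get $\mathbb E_\nu[u^2]\le8+\int_4^\infty2te^{-t/4}\,dt=8+64/e\le32$. ∎

*Proof of Proposition 2.* Fix $z$. Integrating by parts in (8) gives
$$U(z,w)=K(z,w)-\int K(v,w)\,\sigma(v)\,\nu(dv),\qquad\sigma(v)=1+n+\langle\nabla f(v),z-v\rangle.$$
By convexity of $f$ and nonnegativity of $\omega$,
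$$\sigma(v)\le1+n+\omega(z)-\omega(v)\le A:=1+n+\omega(z).$$
Antisymmetry gives $\int K(v,w)\,\nu(dv)=-f(w)$. Hence
$$U(z,w)-Af(w)=K(z,w)+\int K(v,w)\,(A-\sigma(v))\,\nu(dv).$$
The right side is a nonnegative combination of concave functions of $w$. So $u=U(z,\cdot)/A$ is nonnegative, $f-u$ is convex, and $\mathbb E_\nu[u]=\omega(z)/A\le1$. Lemma 9 gives $\mathbb E[U(z,\bar Z)^2]\le32A^2$. Finally, $A\le\frac32(n+\omega(z))$ because $n\ge2$. ∎

## Appendix B. Technical Lemmas for the Finite-Particle Analysis

### B.1 Exchanging Coordinates in an Optimal Coupling

For $J\subset[N]$, let $[\mathbf Z,\bar{\mathbf Z}]_J$ be the configuration that equals $\bar{\mathbf Z}$ on $J$ and $\mathbf Z$ on $J^c$.

**Lemma 10.** *Let $(\mathbf Z,\bar{\mathbf Z})$ be the $W_2$-optimal coupling of two laws on $\mathbb R^{nN}$ with finite entropies and second moments. Then*
$$H([\mathbf Z,\bar{\mathbf Z}]_J)+H([\mathbf Z,\bar{\mathbf Z}]_{J^c})\ge H(\mathbf Z)+H(\bar{\mathbf Z}).$$

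*Proof.* We use the change-of-variables formula of Ambrosio et al. (2008, Lemma 5.5.3). Suppose a map is injective and approximately differentiable, with nonzero Jacobian, on a set of full measure for a given density. Then the image law has a density, given by the usual formula.

By Brenier's theorem, $\mathbf Z=\nabla\psi(\bar{\mathbf Z})$ for a convex $\psi$. Both laws have densities, so the Alexandrov Hessian $P=\nabla^2\psi(\bar{\mathbf Z})$ is almost surely positive definite, and
$$H(\mathbf Z)=H(\bar{\mathbf Z})+\mathbb E\log\det P$$
(McCann, 1997).

The map $\bar{\mathbf z}\mapsto[\nabla\psi(\bar{\mathbf z}),\bar{\mathbf z}]_J$ has Jacobian determinant $\det P_{J^cJ^c}$. It is injective on the set where the Hessian is positive definite. Indeed, two distinct points with the same image agree on $J$ and have the same partial gradient on $J^c$. Then $\psi$ is affine on the segment between them, which is impossible. Thus
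$$H([\mathbf Z,\bar{\mathbf Z}]_J)=H(\bar{\mathbf Z})+\mathbb E\log\det P_{J^cJ^c},$$
and likewise with $J$ and $J^c$ exchanged. Both entropies are bounded above because the second moments are finite. Add the two identities and use Fischer's inequality $\det P\le\det P_{JJ}\det P_{J^cJ^c}$. ∎

### B.2 Coupling Conditionally on the Total Force

Let $\bar{\mathbf Z}\sim\nu^{\otimes N}$, and let $\xi\sim\mathcal N(0,I_n)$ be independent of it. Define
$$S=\frac1{\sqrt N}\sum_{j=1}^NF(\bar Z^j),\qquad O=S+\sqrt\alpha\,\xi.$$
Let $\pi_O$ be the conditional law of $\bar{\mathbf Z}$ given $O$. The mutual information between $\bar{\mathbf Z}$ and $O$ is bounded by the capacity of the Gaussian channel. By Lemma 1(3),
$$\mathbb E\,\mathsf{KL}(\pi_O\,\|\,\nu^{\otimes N})=H(\nu^{\otimes N})-\mathbb EH(\pi_O)\le\tfrac n2\log(1+\kappa^2)\le\mathcal I:=n\log(2\kappa).\tag{11}$$

Let $\rho$ be an exchangeable law with finite entropy and second moment, and define
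$$\mathcal D(\rho)=\mathbb E\,W_2(\rho,\pi_O)^2.$$
Given $O$, let $\mathbf Z$ be the image of $\bar{\mathbf Z}$ under the optimal map from $\pi_O$ to $\rho$. We call this the *conditional coupling*.

**Lemma 11.** *The conditional coupling has the following properties.*

1. *$\mathbf Z\sim\rho$ is independent of $O$, and $\mathbb E\|\mathbf Z-\bar{\mathbf Z}\|^2=\mathcal D(\rho)\ge W_2(\rho,\nu^{\otimes N})^2$.*
2. *The pairs $(Z^i,\bar Z^i)$ are exchangeable.*
3. *For every $J\subset[N]$,*
$$\mathsf{KL}([\mathbf Z,\bar{\mathbf Z}]_J\,\|\,\nu^{\otimes N})+\mathsf{KL}([\mathbf Z,\bar{\mathbf Z}]_{J^c}\,\|\,\nu^{\otimes N})\le\mathsf{KL}(\rho\,\|\,\nu^{\otimes N})+\mathcal I.$$

*Proof.* Part 1 holds because $\mathbf Z$ has law $\rho$ for every value of $O$. Part 2 holds because $\rho$ and $\pi_O$ are exchangeable and the optimal coupling is unique.

For part 3, condition on $O$. The two mixed configurations together contain the same points as $\mathbf Z$ and $\bar{\mathbf Z}$. So the sum of $-\log\nu$ over their coordinates is unchanged. By Lemma 10, their conditional KL divergences sum to at most $\mathsf{KL}(\rho\,\|\,\nu^{\otimes N})+\mathsf{KL}(\pi_O\,\|\,\nu^{\otimes N})$. Average over $O$, using convexity of KL and (11). ∎

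### B.3 Fluctuation of the Remainder

Under the conditional coupling, set
$$\Omega=N\,\mathbb E\,\omega(Z^1),\qquad\Gamma=N\,\mathbb E\,U(Z^1,\bar Z^2).$$
These two numbers would be equal if $Z^1$ and $\bar Z^2$ were independent.

**Lemma 12.** *The inequality*
$$\Omega-\Gamma\le(1-\delta)\big(\mathsf{KL}(\rho\,\|\,\nu^{\otimes N})+\mathcal I\big)+B_0\tag{12}$$
*holds in each of the following cases.*

- *(a) $N\ge2$, with $\delta=1/(2\kappa_0)$ and $B_0=32\kappa_0n$.*
- *(b) $N\ge Cn\log(\kappa n)$ and $\mathbb E\|Z^1-m\|^4\le D^4$, where $D^2=10nN/\alpha$, with $\delta=1/2$ and $B_0=Cn^2$.*

*Proof.* Fix $J$ such that $|J|$ and $|J^c|$ differ by at most one. Let $M=|J|\ge N/3$ and
$$\varphi(z)=\frac1M\sum_{j\in J}U(z,\bar Z^j).$$
Let $t(z)$ be any function that may also depend on $(\bar Z^j)_{j\in J}$. Applying the Donsker–Varadhan inequality conditionally on these variables gives
$$\sum_{i\notin J}\mathbb E\,t(Z^i)\le\mathsf{KL}([\mathbf Z,\bar{\mathbf Z}]_J\,\|\,\nu^{\otimes N})+|J^c|\ \mathbb E\log\int e^t\,d\nu.\tag{13}$$
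We will deduce that
$$\sum_{i\notin J}\mathbb E\,(\omega-\varphi)(Z^i)\le(1-\delta)\,\mathsf{KL}([\mathbf Z,\bar{\mathbf Z}]_J\,\|\,\nu^{\otimes N})+B_0/2.\tag{14}$$
Adding (14) for $J$ and for $J^c$ then gives (12), by parts 2 and 3 of Lemma 11.

**Case (a).** Take $t=(\omega-\varphi)/(1-\delta)$. The function $\omega-t=(\varphi-\delta\omega)/(1-\delta)$ is $\frac\alpha2$-strongly convex. Let $\tilde\nu\propto e^{-(\omega-t)}$. By the log-Sobolev inequality for $\tilde\nu$,
$$\log\int e^t\,d\nu=\int t\,d\nu+\mathsf{KL}(\nu\,\|\,\tilde\nu)\le\int t\,d\nu+\frac1\alpha\int\|\nabla t\|^2\,d\nu.$$
The first term has expectation zero. The vector $\nabla\varphi(z)$ is an average of $M$ independent vectors with mean $\nabla\omega(z)$ and second moment at most $2L_0\omega(z)$. So the second term has expectation at most $8\kappa_0n/M$. Since $|J^c|\le2M$, inequality (14) follows.

**Case (b).** Let $\Lambda=M/1152$. We may assume $\Lambda\ge n+15$. Take
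$$t(z)=\begin{cases}2(\omega(z)-\varphi(z))&\text{if }\omega(z)\le\Lambda,\\ \omega(z)/2&\text{if }\omega(z)>\Lambda.\end{cases}$$

*Step 1: the exponential moment.* A nonnegative random variable $X$ satisfies
$$\mathbb Ee^{-sX}\le\exp\big(-s\,\mathbb EX+\tfrac{s^2}2\,\mathbb EX^2\big)\qquad(s\ge0).\tag{15}$$
With Proposition 2, this gives $\mathbb Ee^{2(\omega-\varphi)(z)}\le\exp(144(n+\omega(z))^2/M)$. Put $a=576/M$. Then, for every $z$,
$$\mathbb Ee^{t(z)}\le\exp\big(an^2+\min\{a\,\omega(z)^2,\ \omega(z)/2\}\big).$$
Split according to whether $\omega\le20n$, and use $e^x\le1+xe^x$ on the second part:
$$\mathbb E_\nu\,e^{\min\{a\omega^2,\,\omega/2\}}\le e^{400an^2}+a\,\mathbb E_\nu\big[\omega^2e^{\omega/2};\ \omega>20n\big].$$
The last expectation is at most $Ce^{-20n/8}\,\mathbb E_\nu[e^{3\omega/4}]$, which is at most $C$ by Lemma 1(4). Jensen's inequality now gives
$$\mathbb E\log\int e^t\,d\nu\le Cn^2/M.\tag{16}$$

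*Step 2: the region where $\omega$ is large.* Let $Q=NL_0D^2=10\kappa_0nN^2$. Let $\mathcal B$ be the ball around $m$ of radius $R_1=\sqrt{2Q}\,D$. By (10), both $\varphi$ and $\omega$ are $2L_0R_1$-Lipschitz on $\mathcal B$. Choose a $(2L_0R_1)^{-1}$-net of $\mathcal B$ with at most $(1+4L_0R_1^2)^n\le(9Q^2)^n$ points.

At a net point with $\omega\ge n$, Proposition 2 gives $\mathbb EU^2\le288\,\omega^2$. By (15) and Chernoff's bound, $\varphi\ge\frac78\omega$ at that point except with probability $e^{-c_0M}$. Let $\mathcal G$ be the event that this inequality holds at all such net points. Since $N\ge Cn\log(\kappa n)$,
$$\mathbb P(\mathcal G^c)\le(9Q^2)^ne^{-c_0M}\le\frac1{2Q^2}.$$
On $\mathcal G$, every $z\in\mathcal B$ with $\omega(z)>\Lambda$ satisfies $\varphi(z)\ge\frac78(\omega(z)-1)-1\ge\frac34\omega(z)$. Hence on $\mathcal G$ we have $2(\omega-\varphi)\le t$ throughout $\mathcal B$.

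*Step 3: conclusion.* Since $\varphi\ge0$, we always have $2(\omega-\varphi)\le t+2\omega$. Therefore
$$2(\omega-\varphi)(Z^i)\le t(Z^i)+2\omega(Z^i)\,\mathbf 1\{\mathcal G^c\text{ or }Z^i\notin\mathcal B\}.$$
The moment assumption and (10) give $\mathbb P(Z^i\notin\mathcal B)\le1/(4Q^2)$ and $\mathbb E\,\omega(Z^i)^2\le(L_0D^2)^2$. By Cauchy–Schwarz, the last term has expectation at most $2L_0D^2/Q=2/N$. Together with (13) and (16), this proves (14). ∎

## Appendix C. Proofs for the Finite-Particle Algorithm

### C.1 Preliminary Results

**Lemma 13.** *Let $\eta\le1/(16L)$, $\ \mathbf z'=\mathbf z+\eta b(\mathbf z)$, and $\mathbf z^+=\mathbf z+\eta b(\mathbf z')$. For every $\bar{\mathbf z}$,*
$$\|\mathbf z^+-\bar{\mathbf z}\|^2\le\|\mathbf z-\bar{\mathbf z}\|^2-2\eta\sum_iK(z'^i,\mu_{\bar{\mathbf z}})-\alpha\eta\|\mathbf z'-\bar{\mathbf z}\|^2-\tfrac{63}{64}\|\mathbf z'-\mathbf z\|^2.\tag{17}$$
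*Moreover, every iterate of (3) satisfies the moment assumption of Lemma 12(b).*

*Proof.* Expanding squares,
$$\|\mathbf z^+-\bar{\mathbf z}\|^2=\|\mathbf z-\bar{\mathbf z}\|^2+2\eta\langle b(\mathbf z'),\mathbf z'-\bar{\mathbf z}\rangle-\|\mathbf z'-\mathbf z\|^2+\|\mathbf z^+-\mathbf z'\|^2.$$
We have $\|\mathbf z^+-\mathbf z'\|\le2\eta L\|\mathbf z'-\mathbf z\|\le\frac18\|\mathbf z'-\mathbf z\|$. Strong convexity gives
$$\langle b(\mathbf z'),\mathbf z'-\bar{\mathbf z}\rangle\le\frac1N\sum_{i,j}\big(K(\bar z^i,z'^j)-K(z'^i,z'^j)\big)-\frac\alpha2\|\mathbf z'-\bar{\mathbf z}\|^2.$$
By antisymmetry, the first term on the right equals $-\sum_iK(z'^i,\mu_{\bar{\mathbf z}})$. This proves (17).

For the moments, take $\bar{\mathbf z}=\mathbf z^*=(z^*,\dots,z^*)$. Use (9) and the elementary bound
$$\|\mathbf z'-\bar{\mathbf z}\|^2\ge\tfrac12\|\mathbf z-\bar{\mathbf z}\|^2-\|\mathbf z'-\mathbf z\|^2\tag{18}$$
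to get $\|\mathbf z^+-\mathbf z^*\|^2\le(1-\alpha\eta)\|\mathbf z-\mathbf z^*\|^2$. A standard Gaussian $\boldsymbol\zeta$ in $\mathbb R^{nN}$ satisfies $\mathbb E\|v+s\boldsymbol\zeta\|^4\le(\|v\|^2+(nN+2)s^2)^2$. Hence $u_k=(\mathbb E\|\mathbf z_k-\mathbf z^*\|^4)^{1/2}$ obeys
$$u_{k+1}\le(1-\alpha\eta)u_k+2\eta(nN+2),\qquad u_0\le4nN/\alpha.$$
So $u_k\le4nN/\alpha$ for all $k$. Since $\|m-z^*\|^2\le n/\alpha$, the moment assumption follows. ∎

### C.2 Proof of Theorem 6

Each $\rho_k$ is exchangeable and has a bounded density and a finite second moment. Let $\mathcal D_k$, $\Omega_k$, and $\Gamma_k$ be the quantities of Appendix B for $\rho=\rho_k$. Write $\mathsf{KL}_k=\mathsf{KL}(\rho_k\,\|\,\nu^{\otimes N})$ and $E_k=H(\nu^{\otimes N})-H(\rho_k)$. Then
$$\mathsf{KL}_k=E_k+\Omega_k-Nn.\tag{19}$$
We track the quantity $\Phi_k=\mathcal D_k+2\eta E_k$.

**Step 1: the total force.** Let $(\mathbf Z,\bar{\mathbf Z})$ be the conditional coupling for $\rho_k$. Define $\mathbf Z'$ and $\mathbf Z^+$ from $\mathbf Z$ as in Lemma 13. Let $\phi=U(\cdot,\mu_{\bar{\mathbf Z}})$ and $\ell(\mathbf z)=N^{-1/2}\sum_i(z^i-m)$. By (5),
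$$\sum_iK(Z'^i,\mu_{\bar{\mathbf Z}})=\sum_jc(\bar Z^j)+\langle S,\ell(\mathbf Z')\rangle+\sum_i\phi(Z'^i).$$
The first term has expectation $-Nn$.

For the second term, note that $\mathbf Z'$ is independent of the centered variable $O=S+\sqrt\alpha\,\xi$, and that $\bar{\mathbf Z}$ is independent of $\xi$. Since $\ell$ is $1$-Lipschitz,
$$\mathbb E\langle S,\ell(\mathbf Z')\rangle=-\sqrt\alpha\ \mathbb E\langle\xi,\ell(\mathbf Z')-\ell(\bar{\mathbf Z})\rangle\ge-n-\frac\alpha4\,\mathbb E\|\mathbf Z'-\bar{\mathbf Z}\|^2.$$
Insert these estimates into (17), and use (18) and $\alpha\eta\le1/16$. We obtain
$$\mathbb E\|\mathbf Z^+-\bar{\mathbf Z}\|^2\le\Big(1-\frac{\alpha\eta}4\Big)\mathcal D_k+2\eta(Nn+n)-\sum_i\mathbb E\Big[2\eta\,\phi(Z'^i)+\tfrac12\|Z'^i-Z^i\|^2\Big].$$

**Step 2: the one-step inequality.** Since $\phi$ is convex and $\|\nabla\phi\|^2\le2L_0\phi$,
$$2\eta\,\phi(z')+\tfrac12\|z'-z\|^2\ge2\eta\,\phi(z)-2\eta^2\|\nabla\phi(z)\|^2\ge2\eta(1-2\eta L_0)\,\phi(z).$$
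Dropping the nonnegative terms $U(Z^i,\bar Z^i)$ gives $\sum_i\mathbb E\,\phi(Z^i)\ge(1-\frac1N)\Gamma_k$. Define $\gamma$ by $1-\gamma=(1-2\eta L_0)(1-\frac1N)$. Then $\gamma\le2\eta L_0+\frac1N$ and $\gamma\le\frac9{16}$.

The vector $\mathbf Z^+$ is independent of $O$, so $\mathcal D(\mathrm{law}\,\mathbf Z^+)\le\mathbb E\|\mathbf Z^+-\bar{\mathbf Z}\|^2$. Apply (4) with $\pi=\pi_O$, average over $O$, and use (11). This yields
$$\Phi_{k+1}\le\Phi_k-\frac{\alpha\eta}4\mathcal D_k-2\eta\big(E_k-Nn+(1-\gamma)\Gamma_k\big)+2\eta(\mathcal I+n).\tag{20}$$

**Step 3: the remainder.** Let $(\delta,B_0)$ be as in either case of Lemma 12. By (19) and (12),
$$E_k-Nn+(1-\gamma)\Gamma_k\ge\mathsf{KL}_k-\gamma\,\Omega_k-(1-\gamma)(1-\delta)\,\mathsf{KL}_k-\mathcal I-B_0.$$
The Donsker–Varadhan inequality and Lemma 1(4), with $s=(1+\delta/4)^{-1}$, give
$$\Omega_k\le(1+\delta/4)\,\mathsf{KL}_k+CNn\log(1/\delta).$$
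The resulting coefficient of $\mathsf{KL}_k$ is $\delta(1-5\gamma/4)\ge\delta/4$. Set
$$B=B_0+\mathcal I+\eta L_0Nn\log(1/\delta).$$
Since $n\log(1/\delta)\le\mathcal I$, inequality (20) becomes
$$\Phi_{k+1}\le\Phi_k-\frac{\alpha\eta}4\mathcal D_k-\frac{\eta\delta}2\,\mathsf{KL}_k+C\eta B.$$
By (19), $\mathcal D_k\ge\Phi_k-2\eta(\mathsf{KL}_k+Nn)$. Also $\alpha\eta\le\delta/8$ and $\alpha\eta Nn\le CB$. Therefore
$$\Phi_{k+1}\le\Big(1-\frac{\alpha\eta}4\Big)\Phi_k-\frac{\eta\delta}4\,\mathsf{KL}_k+C\eta B.\tag{21}$$

**Step 4: solving the recurrence.** The independent coupling gives $\mathcal D_0\le6Nn/\alpha$. Gaussians maximize entropy for a given variance, so $E_0\le\frac{Nn}2\log\kappa$. Hence $\Phi_0\le7Nn/\alpha$, and (21) gives
$$\alpha\Phi_k\le7Nn\,e^{-\alpha\eta k/4}+CB.\tag{22}$$

For a lower bound, smoothness and nonnegativity of $\omega$ give $\omega(z)\le2\omega(\bar z)+L_0\|z-\bar z\|^2$. So $\Omega_k\le2Nn+L_0\mathcal D_k$, and by (19),
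$$\Phi_k\ge\tfrac12\mathcal D_k-2\eta Nn.\tag{23}$$
Combining (22), (23), and Lemma 11(1),
$$\alpha\,W_2(\rho_k,\nu^{\otimes N})^2\le C\big(Nn\,e^{-\alpha\eta k/4}+B\big).$$

Now sum (21) over $T\le k<2T$. Use (22) at $k=T$, the bound $\Phi_k\ge-2\eta Nn$, and $\eta T\ge1/\alpha$. This gives
$$\frac\delta T\sum_{k=T}^{2T-1}\mathsf{KL}_k\le C\big(Nn\,e^{-\alpha\eta T/4}+B\big).$$
Case (b) of Lemma 12, which applies by Lemma 13, gives part 1. Case (a) gives part 2. ∎

### C.3 Proof of Corollary 7

The choice of $N$ satisfies the hypothesis of Theorem 6(1). KL divergence from a product measure is superadditive, so $\mathsf{KL}(z_k^1\,\|\,\nu)\le\mathsf{KL}_k/N$ for each fixed $k$. By convexity of KL, the error at the random time is at most
$$Cd\,\big(e^{-\alpha\eta T/4}+\eta L_0+(d+\log\kappa)/N\big).$$
The stated parameters make each of the three terms at most $\varepsilon/3$. ∎

### C.4 Proof of Corollary 8

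The min-max term in $V_{s,a}$ is the Moreau–Yosida regularization of a closed convex-concave function. It is convex-concave and has a $(1/s)$-Lipschitz gradient (Attouch et al., 1986). So $V_{s,a}$ satisfies Assumption 1 with $\alpha=a$ and $L=a+1/s$. Let $\tilde K$ be its kernel and $\tilde\nu$ its equilibrium.

Let $q\propto\exp(-\tilde K(\cdot,\nu))$. By antisymmetry and the Gibbs variational principle,
$$\mathsf{KL}(\nu\,\|\,q)=\sup_\pi\Big\{H(\pi)-H(\nu)+\int\tilde K(\cdot,\pi)\,d\nu\Big\}\ge\mathsf{KL}(\nu\,\|\,\tilde\nu),$$
where the last step takes $\pi=\tilde\nu$. It remains to bound $\mathsf{KL}(\nu\,\|\,q)$.

Let $\mathcal Z=\mathcal X\times\mathcal Y$, let $\Pi$ denote Euclidean projection, and let $\Delta(z)=\mathrm{dist}(z,\mathcal Z)$. The function $f=K(\cdot,\nu)$ is $\sqrt2G$-Lipschitz on $\mathcal Z$. For $x'\in\mathcal X$ we have $\|x-x'\|^2\ge\|x-\Pi x\|^2+\|\Pi x-x'\|^2$, and likewise for $y$. Testing the min-max with $x'=\Pi x$, and separately with $y'=\Pi y$, shows that up to an additive constant,
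$$\Big|\tilde K(z,\nu)-f(\Pi z)-\frac{\Delta(z)^2}{2s}-\frac a2\|z\|^2\Big|\le sG^2.$$
Hence
$$\mathsf{KL}(\nu\,\|\,q)\le2sG^2+aR^2+\log\frac{\int e^{-f\circ\Pi-\Delta^2/(2s)}}{\int_{\mathcal Z}e^{-f}}.$$

If $\Delta(z)\le t$, then $\hat z=z/(1+t/r)$ lies in $\mathcal Z$, and $\|\Pi z-\hat z\|\le\|z-\hat z\|\le\sqrt2Rt/r$. Changing variables to $\hat z$ gives
$$\int_{\Delta\le t}e^{-f\circ\Pi}\le e^{\theta t}\int_{\mathcal Z}e^{-f},\qquad\theta=\frac{n+2GR}r.$$
By the layer-cake formula, the ratio above is at most $\int_0^\infty e^{\theta\sqrt s\,u}\,ue^{-u^2/2}\,du$. This is at most $1+C\theta\sqrt s$ when $\theta\sqrt s\le1$.

Choose $a=c_0\varepsilon^2/R^2$ and $\sqrt s=c_0\varepsilon^2/\theta$. Since $G\le\theta$, we get $\mathsf{KL}(\nu\,\|\,\tilde\nu)\le\varepsilon^2/2$. The condition number is $\kappa=O(R^2\theta^2/\varepsilon^6)$. Apply Corollary 7 with accuracy $\varepsilon^2/2$, and use Pinsker's inequality twice. ∎

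## Appendix D. Proofs for the Finite-Particle Dynamics

### D.1 Proof of Theorem 3

Start (2) from the initial law of Section 5.1, and write $\rho_t$ for its law at time $t$. Fix $t\ge1/\alpha$, set $\eta=t/T$, and let $T\to\infty$.

Algorithm (3) is the Euler–Maruyama scheme for the drift $b(\mathbf z+\eta b(\mathbf z))$, which differs from $b(\mathbf z)$ by at most $2L\eta\|b(\mathbf z)\|$. Since $b$ is Lipschitz, the scheme converges to (2) in mean square, uniformly on $[0,2t]$. So the mixture $\frac1T\sum_{k=T}^{2T-1}\rho_k$ converges in $W_2$ to $\frac1t\int_t^{2t}\rho_u\,du$. As $t\to\infty$, this in turn converges to $\rho_\infty$.

Both $\mathsf{KL}(\cdot\,\|\,\nu^{\otimes N})$ and $W_2(\cdot,\nu^{\otimes N})^2$ are convex and lower semicontinuous. Taking the two limits in Theorem 6 gives (6) and (7). ∎

### D.2 Proof of Proposition 4

Here $\nu^X=\mathcal N(0,I)$. In each coordinate, the pair $N^{-1/2}\sum_i(X^i,Y^i)$ is an Ornstein–Uhlenbeck process with drift matrix $-P$, where
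$$P=\begin{pmatrix}1&\beta\\-\beta&\beta\end{pmatrix}.$$
Its stationary covariance solves $P\Sigma+\Sigma P^\top=2I$. This gives $\Sigma_{11}=(3\beta+1)/(\beta+1)^2\le3/\beta$.

Thus $N^{-1/2}\sum_iX^i$ has law $\mathcal N(0,\Sigma_{11}I)$ under $\rho_\infty$ and law $\mathcal N(0,I)$ under $\nu^{\otimes N}$. This statistic is $1$-Lipschitz. By data processing,
$$\mathsf{KL}\ge\tfrac d2(\Sigma_{11}-1-\log\Sigma_{11})\ge\tfrac d2(\log\beta-3),\qquad W_2^2\ge d\big(1-\sqrt{\Sigma_{11}}\big)^2\ge\tfrac d4.\qquad∎$$

### D.3 Proof of Proposition 5

Let $\beta=e^{11d}$, and define the convex sets
$$\mathcal C_0=\{\|x\|\le1,\ \|y\|\le1\},\qquad\mathcal C=\mathcal C_0\cap\{\|x-y\|\le\sqrt3\}.$$
Let $V(z)=\frac12\|z\|^2+\frac\beta2\,\mathrm{dist}(z,\mathcal C)^2$, and define $V_0$ in the same way from $\mathcal C_0$. Then $e^{-V_0}\propto p_0\otimes p_0$ for a rotation-invariant law $p_0$.

**The particles are close to $p_0\otimes p_0$.** Their stationary law is proportional to $\exp(-\frac1N\sum_{i,j}V(x^i,y^j))$. We have $V\ge V_0$. Equality holds whenever the projections of $x$ and $y$ onto the unit ball have inner product at least $-\frac12$.

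Under $p_0^{\otimes2N}$, concentration on the sphere shows that this holds for all pairs $(x^i,y^j)$, except with probability $N^2e^{-d/8}\le e^{-d/40}$. On this event, the stationary law has density at least one with respect to $p_0^{\otimes2N}$. So the two laws are within $e^{-d/40}$ in total variation.

**The equilibrium is far from $p_0\otimes p_0$.** Let $p\otimes q$ be the equilibrium, so that $p\propto e^{-\mathbb E_qV(\cdot,Y)}$ and $q\propto e^{-\mathbb E_pV(X,\cdot)}$. Convexity and integration by parts give
$$\mathbb E_{p\otimes q}[V]\le\mathbb E_{p\otimes q}\langle Z,\nabla V(Z)\rangle=2d.\tag{24}$$
The same bound for $V_0$ gives $p_0(\|x\|>2)\le4d/\beta$. Also $p_0(\|x\|<0.99)\le e^{1/2}\,0.99^d$.

Suppose that $\mathsf{TV}(p\otimes q,\ p_0\otimes p_0)\le1/10$. For large $d$, the density $\min\{p(x),q(-x),p_0(x)\}$ then has mass at least $1/2$ on the shell $\{0.99\le\|x\|\le2\}$. Cover this shell by $201^d$ balls of radius $0.02$. One of them carries mass at least $201^{-d}/2$.

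Hence, with probability at least $201^{-2d}/4$, both $X$ and $-Y$ lie in that ball and in the shell. In that case $\|X-Y\|\ge1.94$, so $V(X,Y)\ge\beta/100$. It follows that $\mathbb E[V]\ge\beta\,201^{-2d}/400$. Since $2\log201<11$, this contradicts (24) for large $d$.

So the equilibrium is at distance more than $1/10$ from $p_0\otimes p_0$, and the triangle inequality finishes the proof. ∎
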